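# Detection of common ancestry in large networks from sub-sampled ego-networks

Claude

*Autonomous unpublished manuscript*

Alignment-free methods such as Netdis can compare two networks through a sample of their two-step ego-networks. They are used both to group networks by model and to recover species trees. Here we ask how large the sample must be to reveal that two networks share an ancestor, and not merely a model. We consider Erdős–Rényi networks of fixed, known mean degree $d$ whose edges have turned over at unit rate for a time $t>0$. Node identities are available within each sample but not across samples, and the number of nodes tends to infinity. If the sampled proportion of nodes tends to zero, no method does asymptotically better than guessing. The critical proportion, above which both error probabilities can be made to vanish, is asymptotic to $\sqrt{2/\mathrm e}\,\pi^{1/4}t^{3/4}\exp(-\pi^2/(24t))$ as $t\to0$, whatever the value of $d$. Above an explicit proportion with the same asymptotics, divergence times can also be estimated consistently.

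Two networks may resemble each other because the same mechanism produced them, or because they descend from the same network. The Netdis statistic<sup>1</sup>, which compares subgraph counts in two-step ego-networks, has been applied to both kinds of resemblance. Ali *et al.*<sup>2</sup> found that about 10% of the ego-networks retain most of its performance, both for classifying simulated networks and for matching the species tree of protein interaction networks. They asked whether it is the proportion or the absolute number of ego-networks that matters. For large simulated networks grouped by model, about ten were enough. The same question for common descent does not appear to have been studied.

For completely observed networks, detecting common descent is the problem of testing correlation between unlabelled random graphs<sup>3–5</sup>. Mao *et al.*<sup>6</sup> showed that centred counts of trees succeed when the squared edge correlation exceeds Otter's constant, about 0.338. Feng<sup>7</sup> completed the determination of the threshold at constant mean degree. For sampled networks, Huang and Yang<sup>8</sup> obtained the sharp sample size when induced subgraphs are observed and the mean degree grows polynomially. These results do not cover ego-network sampling, in which the network itself decides which pairs of nodes are observed.

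Neighbourhoods have instead been studied as a means of matching individual nodes<sup>9,10</sup>. Closest to the present work, Ganassali *et al.*<sup>10</sup> showed that the second moment of the likelihood ratio for one pair of correlated Poisson Galton–Watson trees is a generating function of rooted trees. At depth two this is the generating function of integer partitions. A sub-sample, however, consists of many overlapping neighbourhoods, most of which have no counterpart in the other sample.

In this paper we determine the critical sampling fraction for sparse Erdős–Rényi networks, including its leading constant, in the limit of recent divergence. The test adapts the tree statistic of ref. 6 to sampled data. The main work is the matching impossibility result, which applies to every function of the sampled ego-networks.

## Data model

**Networks with a common ancestor.** Fix $d>0$, and let $G$ be an Erdős–Rényi graph on $n$ nodes with edge probability $p=d/n$. To obtain $H$, each pair of nodes independently keeps its state in $G$ with probability $s=\mathrm e^{-t}$, and is otherwise redrawn, becoming an edge with probability $p$. The nodes of $H$ are then relabelled by a uniform random permutation.

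This describes two lineages separated by total time $t$, when each pair is redrawn at unit rate. We write $P_t$ for the resulting law. Under $P_\infty$ the networks are independent. Each network has the same marginal distribution for all $t$.

**Sampled ego-networks.** The two-step ego-network of a node is the subgraph induced by the nodes within distance two of it. We draw independent uniform sets $S$ and $S'$ of $m$ nodes from $G$ and $H$, and observe these nodes with their labelled ego-networks. Overlaps within one sample are therefore visible, but the labels give no correspondence between the networks. Unless stated otherwise, $m=\lfloor qn\rfloor$ for a fixed $q\in(0,1]$. The values of $n$ and $d$ are known.

## Results

A sequence of tests of $P_\infty$ against $P_t$ is *consistent* if both error probabilities tend to zero as $n\to\infty$. Let $q_c(t,d)$ be the infimum of the $q$ for which a consistent test exists, with $q_c=\infty$ if there is none. Since ego-networks can be discarded, a consistent test exists for every $q>q_c$. The results below follow from Propositions 1 and 2 (see Methods).

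**Proportion or number.** For all $t,d>0$ we have $q_c(t,d)>0$. Moreover, if $m=o(n)$, the total variation distance between the laws of the data under $P_t$ and $P_\infty$ tends to zero. This includes values of $t$ for which the complete networks allow consistent detection. It applies to sub-sampled Netdis with any subgraph size and any reference network.

In contrast, two Erdős–Rényi models with different mean degrees can be distinguished, to any fixed accuracy, from the degrees of a bounded number of sampled nodes. That task requires a number of ego-networks, whereas detecting ancestry requires a proportion.

**The critical sampling fraction.** Our main result is that, for every fixed $d>0$,

$$
q_c(t,d)\;\sim\;q_*(t):=\sqrt{\frac{2}{\mathrm e}}\;\pi^{1/4}\,t^{3/4}\exp\Big(-\frac{\pi^2}{24\,t}\Big)\qquad\text{as }t\to0. \tag{1}
$$

The formula can be understood as follows. A rooted tree of depth at most two is an integer partition, whose parts are the degrees of the neighbours of the root. We will see that a suitable tree with $k$ edges, seen through $j$ sampled nodes, has counts in the two samples with limiting correlation $q^js^k$. Summing the squared correlations gives each sampled node a factor $q^2\Phi(s^2)$, where

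$$
\Phi(x)=\prod_{i\ge1}\frac1{1-x^i},\qquad \Phi(\mathrm e^{-2t})\sim\sqrt{\frac t\pi}\,\exp\Big(\frac{\pi^2}{12\,t}\Big)\quad\text{as }t\to0. \tag{2}
$$

The asymptotic formula in (2) is classical<sup>11</sup>. The ways of joining the ego-networks into one tree contribute a further factor of about $\mathrm e/(2t^2)$ per sampled node. The threshold lies where the product equals one.

**Divergence times and species trees.** Proposition 1 gives an explicit fraction, valid for all $d$, which suffices both to detect ancestry and to estimate any divergence time $t\le t_0$ consistently. Table 1 lists some values.

| $t_0$ | Edges replaced by time $t_0$ | Sufficient fraction $q$ |
|---|---|---|
| 0.19 | 17.3% | 8.1% |
| 0.10 | 9.5% | 0.44% |
| 0.05 | 4.9% | 0.0037% |

**Table 1.** Sampling fractions which satisfy the condition of Proposition 1. The guarantee is for $n\to\infty$.

Suppose that networks evolve in the above way along a fixed binary tree with positive branch lengths, and that all distances between leaves are at most $t_0$. Each pair of leaves then has law $P_t$, where $t$ is their distance. The estimated distances recover the unrooted tree with probability tending to one, by the four-point condition<sup>12</sup>.

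## Discussion

In this model a sub-sample of vanishing proportion loses the evidence of shared history, even though it can identify the mean degree. On the other hand, the proportion needed is exponentially small in $1/t$. Sub-sampling can thus give very large savings for closely related networks.

The results have several limits. In (1) the limit $n\to\infty$ is taken first, and we do not determine $q_c$ exactly at a fixed $t$. The test counts large trees, so the network sizes at which it becomes effective may be very large. It also uses overlaps between ego-networks, which Netdis discards, and we do not claim that Netdis attains the threshold. Finally, protein interaction networks are not Erdős–Rényi graphs. It would be interesting to find the corresponding threshold for duplication–divergence models.

## Methods

**Brief overview of the statistic.** We identify a graph $F$ without isolated nodes with its edge set, and write $|F|$ for its number of edges and $V(F)$ for its nodes. Let $G_e$ indicate whether the pair $e$ is an edge of $G$, and put

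$$
\sigma=\sqrt{p(1-p)},\qquad \chi_e=\frac{G_e-p}{\sigma},\qquad \chi_F=\prod_{e\in F}\chi_e .
$$

The $\chi_F$ form the usual orthonormal basis for functions of a random graph<sup>13</sup>.

For $j\ge2$, let $\mathcal T_j$ be the set of isomorphism classes of trees obtained as follows.

1. Start with a tree on $j$ labelled nodes, called *egos*.
2. For each ego choose an integer partition with at least two parts of size at least 2. For each part, of size $i$ say, give the ego a new neighbour carrying $i-1$ leaves.
3. Replace each edge of the starting tree by a path of length 3 or 4. Attach any number of leaves to each of the two path nodes adjacent to the egos.

The egos are exactly the nodes with at least three non-leaf neighbours, so the unlabelled tree determines them. An edge joining an ego to a non-leaf is a *spoke*. For $T\in\mathcal T_j$, let $N_T$ be the number of copies of $T$ in the complete graph on $n$ nodes, and set

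$$
g_T=\frac1{\sqrt{q^jN_T}}\sum_{F}\ \prod_{\text{spokes }e\in F}\frac{G_e}{\sigma}\prod_{\text{other }e\in F}\chi_e , \tag{3}
$$

where $F$ runs over the copies whose egos all lie in $S$.

This quantity is observable. A term vanishes unless all its spokes are present, and then each of its other pairs has an endpoint which is sampled or adjacent to a sampled node. Define $g_T'$ in the same way from $H$ and $S'$. For a finite family $\mathcal T\subseteq\mathcal T_j$, the statistic is the weighted inner product

$$
W=\sum_{T\in\mathcal T}\rho_T(t_0)\,g_T\,g'_T,\qquad \rho_T(t)=q^j\mathrm e^{-t|T|}.
$$

**Proposition 1.** *Let $d,t_0>0$, $x=\mathrm e^{-2t_0}$ and $u=1/(1-x)$, and put*

$$
\Lambda(t_0)=(x^3+x^4)\,u^2\,\big(\Phi(x)-u-x^2u^2\big).
$$

*Suppose that $q\in(0,1]$ satisfies $\mathrm e\,q^2\Lambda(t_0)>1$. Then there are a test and an estimator $\hat t$, neither depending on $t$, such that for every $t\in(0,t_0]$ the test is consistent and $\hat t\to t$ in $P_t$-probability.*

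**Theoretical limits of the sampling scheme.** The converse concerns all tests, regardless of their computational cost.

**Proposition 2.** *Let $d>0$.*

*(i) For all $t,\varepsilon>0$ there is a $q>0$ such that, whenever $n>d$ and $m\le qn$, the laws of the data under $P_t$ and $P_\infty$ are within total variation distance $\varepsilon$.*

*(ii) For every $\eta\in(0,1)$ there is a $t_1=t_1(d,\eta)>0$ such that no consistent test exists if $0<t<t_1$ and $q\le(1-\eta)q_*(t)$.*

By (2), $\mathrm e\Lambda(t)\sim q_*(t)^{-2}$ as $t\to0$. Hence Propositions 1 and 2(ii) give (1).

The proof of Proposition 2 bounds a truncated second moment. References 5 and 7 do this by restricting cycles in the hidden intersection of the two networks. We instead restrict the observed graphs to be forests, and regard the likelihood ratio as an operator. We split the operator into pieces and bound the norm and the rank of each. The norms decay with the number of edges and sampled nodes involved. The ranks are small because, on a forest, centred counts of graphs with cycles reduce to combinations of counts of forests. Both proofs are given in the Supplementary information.

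## Supplementary information

### Proof of Proposition 1

**Centring the spokes.** Fix $j$ and a finite $\mathcal T\subseteq\mathcal T_j$. Let $\tilde g_T$ be (3) with $\chi_e$ in place of $G_e/\sigma$. Since $G_e/\sigma=\chi_e+p/\sigma$, the difference $g_T-\tilde g_T$ is a sum of boundedly many terms. In each of them some $r\ge1$ spokes of $T$ are deleted and replaced by the constant $p/\sigma=O(n^{-1/2})$.

Suppose that $T$ has $v$ nodes and that the deletion isolates $i$ of them. Only egos can become isolated, and each has at least three spokes of its own, so $i\le r/3$. Given $S$, the term is a combination of $O(n^{v-i})$ orthonormal functions $\chi_F$ with coefficients $O(n^{i-v/2-r/2})$. Its second moment is $O(n^{i-r})$. Hence

$$
E(g_T-\tilde g_T)^2=O(1/n). \tag{S1}
$$

**Moments.** The statistics are invariant under relabelling, so we may undo the permutation of $H$. The samples remain independent and uniform, and $|S\cap S'|/n\to q^2$ in probability.

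Condition on $S$ and $S'$. All the $\tilde g_T,\tilde g'_T$ have mean zero and variance $1+o(1)$. Since $E[\chi_F(G)\chi_{F'}(H)]=s^{|F|}\mathbf 1(F=F')$, variables belonging to different trees are uncorrelated, and

$$
\operatorname{Cov}(\tilde g_T,\tilde g_T')=s^{|T|}q^{-j}\big(|S\cap S'|/n\big)^j+o(1),
$$

which tends to $\rho_T(t)$ in probability.

Now consider a joint cumulant of order $\ell\ge3$, for trees with $k$ edges in total. It is a sum over $\ell$-tuples of copies, with normalising factor $O(n^{-(k+\ell)/2})$. A tuple contributes only if its union is connected. If the union has $k'$ edges, it has at most $k'+1$ nodes, so there are $O(n^{k'+1})$ such tuples. Each contributes $O(p^{k'-k/2})$, by independence across pairs, Hölder's inequality and the bound $E|\chi_e|^i=O(p^{1-i/2})$ for $i\ge1$. The cumulant is therefore $O(n^{1-\ell/2})$.

It follows that the joint moments of the pairs $(\tilde g_T,\tilde g'_T)$ converge to those of independent standard bivariate normal pairs with correlations $\rho_T(t)$. The convergence is uniform in $t\in(0,\infty]$. Define $\tilde W$ like $W$, using $\tilde g_T$ and $\tilde g_T'$, and put

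$$
M(t)=\sum_{T\in\mathcal T}\rho_T(t_0)\rho_T(t),\qquad \Sigma=M(t_0).
$$

Then, using (S1) for the last statement, we have uniformly in $t$

$$
E\tilde W=M(t)+o(1),\qquad \operatorname{Var}\tilde W\le2\Sigma+o(1),\qquad E|W-\tilde W|=o(1). \tag{S2}
$$

**Counting the trees.** Give each edge weight $x$. The partitions allowed in step 2 of the construction have total weight $\Phi(x)-u-x^2u^2$. The choices for one edge in step 3 have total weight $(x^3+x^4)u^2$. There are $j^{j-2}$ starting trees.

All the choices can be recovered from the final tree and a numbering of its egos, so each class arises at most $j!$ times. Thus

$$
\sum_{T\in\mathcal T_j}\rho_T(t_0)^2\ \ge\ \frac{j^{j-2}}{j!}\cdot\frac{(q^2\Lambda(t_0))^j}{(x^3+x^4)u^2}.
$$

By Stirling's formula this tends to infinity with $j$. We can therefore choose $j$ and a finite $\mathcal T$ with $\Sigma$ arbitrarily large.

**Conclusion.** We have $M(\infty)=0$, and $M(t)\ge\Sigma$ for $t\le t_0$. By (S2) and Chebyshev's inequality, the test which declares ancestry when $W>\Sigma/2$ has both error probabilities at most $8/\Sigma+o(1)$. Similarly, for $t\le t_0$,

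$$
P_t\big(|W/M(t)-1|>\varepsilon\big)\le\frac{2}{\varepsilon^2\Sigma}+o(1).
$$

The function $M$ is a decreasing bijection from $\mathbb R$ to $(0,\infty)$, with $(\log M)'\le-1$. Set $\hat t=M^{-1}(W)$ if $W>0$, and $\hat t=0$ otherwise. When $W>0$ we have $|\hat t-t|\le|\log(W/M(t))|$. Letting $\mathcal T$ vary with $n$, so that $\Sigma\to\infty$ sufficiently slowly, proves the proposition. ∎

### Proof of Proposition 2

Throughout we assume only that $m\le qn$, so that any $i$ given nodes are all sampled with probability at most $q^i$.

**Reduction to forests.** Let $U$ be the union of the ego-networks sampled from $G$.

**Lemma 1.** *There is a constant $C_d$ such that, for all sufficiently small $q$ and all $n>d$, the probability that $U$ contains a cycle is at most $\gamma:=C_dq$.*

*Proof.* Take a shortest cycle of $U$, of length $\ell$. Distances along it equal distances in $U$, so it has $j=\lceil\ell/10\rceil$ nodes at mutual distance at least 5. Each is joined to $S$ by a path in $U$ of length at most 2, and these paths are disjoint. Shorten each path so that it starts at its last node on the cycle.

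Thus $G$ contains an $\ell$-cycle with $j$ disjoint pendant paths of length 0, 1 or 2 which end in $S$. The expected number of such configurations is at most $(2d)^\ell\big(q(1+d+d^2)\big)^{j}$. For small $q$, the sum over $\ell\ge3$ is $O(q)$. ∎

Let $I$ consist of $S$ and its neighbours in $G$. Let $O$ consist of $S$ and all edges of $G$ with an endpoint in $I$, and let $\mathcal F$ be the event that these edges form a forest. Define $O'$ and $\mathcal F'$ from $H$ in the same way. If $U$ is a forest, then $\mathcal F$ holds and the sampled ego-networks are the same in $O$ as in $G$.

Say that $I$ *covers* $F$ if every edge of $F$ has an endpoint in $I$. Given $O$, the pairs with no endpoint in $I$ are still independent edges with probability $p$. Hence

$$
E[\chi_F\mid O]=\chi_F\,\mathbf 1(I\text{ covers }F). \tag{S3}
$$

Let $\mathcal H$ be the space of functions $f=\sum_{F\neq\emptyset}\hat f(F)\chi_F$ for which $\hat f(F)$ depends only on the isomorphism class $[F]$. It has an orthonormal basis $(f_{[F]})$, where $f_{[F]}$ is the normalised sum of the basis functions over the class. As in ref. 6, averaging over the permutation $\tau$ shows that the likelihood ratio of the complete networks is

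$$
E_\tau\prod_e\big(1+s\chi_e(G)\chi_{\tau(e)}(H)\big)=1+\sum_{[F]}s^{|F|}f_{[F]}(G)f_{[F]}(H).
$$

The likelihood ratio $R$ of $(O,O')$ is the conditional expectation of this under $P_\infty$. Define $K:\mathcal H\to L^2(O)$ by

$$
Kf=\mathbf 1_{\mathcal F}\sum_F s^{|F|/2}\hat f(F)\,E[\chi_F\mid O].
$$

Then $\mathbf 1_{\mathcal F\cap\mathcal F'}(R-1)=\sum_{[F]}Kf_{[F]}(O)\,Kf_{[F]}(O')$. Its second moment under $P_\infty$ is $\operatorname{tr}\big((K^*K)^2\big)=\|K\|_4^4$, where $\|\cdot\|_4$ is the Schatten 4-norm.

Let $\mathcal E$ be any event determined by the data. When both unions are forests, $\mathcal E$ coincides with an event determined by $(O,O')$ and contained in $\mathcal F\cap\mathcal F'$. Lemma 1 and the Cauchy–Schwarz inequality therefore give

$$
P_t(\mathcal E)\le P_\infty(\mathcal E)+4\gamma+\|K\|_4^2\sqrt{P_\infty(\mathcal E)+2\gamma}. \tag{S4}
$$

**Splitting the operator.** For a graph $F$ and a node $v$, let $\beta_F(v)$ be the number of neighbours of $v$ in $F$ which have degree at least 2. We use the following fact twice.

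(∗) Adding an edge decreases no value of $\beta$, and increases $\sum_v\beta(v)$ by at most 4.

Indeed, each endpoint gains one neighbour, and each endpoint may cease to be a leaf, which affects only its one previous neighbour.

Fix an integer $L\ge3$, and call a node of $F$ *heavy* if $\beta_F(v)\ge L$, and *light* otherwise. Let $Y(F)$ be the set of edges of $G$ which join $S$ to $V(F)\setminus S$, and put $X(F)=Y(F)\setminus F$. The *type* of $F$ is $(k,a,b,h)$, where

- $k=|F|$;
- $a$ and $b$ are the numbers of heavy nodes inside and outside $S$;
- $h$ is $|X(F)|$ plus the number of light nodes in $S$.

The type is determined by $O$. Let $K_{kabh}$ be $K$ with the sum restricted to graphs of type $(k,a,b,h)$, so that $K=\sum K_{kabh}$. If $a=h=0$, no node of $F$ lies in $I$. Hence $K_{k0b0}=0$ by (S3).

**Lemma 2.** *Let $0<\delta\le1/4$, and suppose that $\zeta:=\delta/\sqrt{8(1+d)q}\ge1$. Then the operator norm satisfies*

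$$
\|K_{kabh}\|^2\le (s\,\mathrm e^{3\delta})^k\binom{a+b}{a}q^a\zeta^{-2h}.
$$

*Proof.* Let $\ell(F)$ be the number of light nodes in $S$. For complex $z$, put $c_F=\hat f(F)z^{\ell(F)}$ if the type of $F$ begins with $(k,a,b)$, and $c_F=0$ otherwise. The $c_F$ depend on $S$ but not on $G$. Set

$$
\Psi(z)=\sum_Fc_F\,\chi_F\,z^{|X(F)|}.
$$

Then $K_{kabh}f$ is $s^{k/2}\mathbf 1_{\mathcal F}$ times the conditional expectation, given $O$, of the coefficient of $z^h$ in $\Psi$. By Cauchy's integral formula,

$$
\|K_{kabh}f\|^2\le s^k\zeta^{-2h}\max_{|z|=\zeta}E|\Psi(z)|^2 .
$$

Fix $S$ and $|z|=\zeta$. Let $\partial F$ be the set of pairs outside $F$ which join $S$ to $V(F)\setminus S$, so that $|\partial F|\le2km$. We have

$$
z^{|X(F)|}=\prod_{e\in\partial F}\big(1+(z-1)p+(z-1)\sigma\chi_e\big)=\sum_{J\subseteq\partial F}\mu_{F,J}\,\chi_J .
$$

Since $pm\le dq$, the coefficients satisfy

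$$
|\mu_{F,J}|^2\le(1+2\zeta p)^{4km}(4\zeta^2p)^{|J|}\le \mathrm e^{k\delta^2}(4\zeta^2p)^{|J|}.
$$

A set of $k+i$ pairs can be written as $F\cup J$ in at most $\binom{k+i}{i}\le(1-\delta)^{-k}\delta^{-i}$ ways. Also $\binom{2km}{i}(4\zeta^2p)^i\le(k\delta^2)^i/i!$. Orthonormality and the Cauchy–Schwarz inequality give

$$
E\big[|\Psi(z)|^2\mid S\big]\le \mathrm e^{k\delta^2}\sum_{i\ge0}\binom{k+i}{i}\frac{(k\delta^2)^i}{i!}\sum_F|c_F|^2\le\frac{\mathrm e^{k\delta^2+k\delta}}{(1-\delta)^k}\sum_F|c_F|^2 .
$$

Finally, summing over the possible sets of sampled heavy and light nodes,

$$
E|c_F|^2\le\hat f(F)^2\binom{a+b}{a}q^a(1+q\zeta^2)^{2k}\le\hat f(F)^2\binom{a+b}{a}q^a\mathrm e^{k\delta^2/4}.
$$

The lemma follows because $\delta+\tfrac54\delta^2-\log(1-\delta)\le3\delta$. ∎

**The rank of each piece.** A *pattern* is a finite forest $Q$, possibly with isolated nodes, in which some nodes are marked and every edge has an endpoint that is marked or adjacent to a marked node. Let $j(Q)$ be the number of marked nodes, and $j_0(Q)$ the number of marked nodes with $\beta_Q<L+8$. For $0<x<1$, $\lambda\ge1$ and $0<y<1/\lambda$, put

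$$
Z=\sum_Qx^{|Q|}\,y^{j(Q)}\,\lambda^{j_0(Q)},
$$

where the sum is over isomorphism classes of patterns with no isolated unmarked node.

**Lemma 3.** *The rank of $K_{kabh}$ is at most*

$$
(2k+1)\,Z\,x^{-k+b(L-2)/4}\,(xy)^{-a}\,\big(x^2y\sqrt\lambda\big)^{-h}.
$$

*Proof.* Expand $\chi_F=\sigma^{-k}\sum_{F'\subseteq F}(-p)^{k-|F'|}\mathbf 1(F'\subseteq G)$. By (S3), $K_{kabh}f$ is $\mathbf 1_{\mathcal F}$ times a sum over the pairs $(F,F')$ such that $F$ has type $(k,a,b,h)$, $I$ covers $F$, and $F'\subseteq F\cap G$.

To such a pair attach the graph $Q$ with edges $F'\cup Y(F)$ and nodes $V(F)\cup V(Y(F))$, and mark its nodes in $S$. All its edges belong to $O$, so on $\mathcal F$ it is a forest. A node of $F$ lies in $I$ exactly when it is marked or has a marked neighbour in $Q$, so $Q$ is a pattern. Moreover $Q$ is *closed*, meaning that it contains every edge of $G$ from its unmarked nodes to $S$.

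Conversely, fix a closed subgraph $Q$ of $G$, marked by $S$. For any $F$ with $V(F)\subseteq V(Q)$, the set $Y(F)$ can be read off from $Q$. So can the type of $F$, and whether $I$ covers $F$. A pair which yields $Q$ has $F'\subseteq Q$, so the condition $F'\subseteq G$ is automatic. The set of pairs which yield $Q$ thus depends only on the marked graph $Q$. Because $f\in\mathcal H$, their total coefficient depends only on the isomorphism class of $Q$.

Consequently $K_{kabh}f$ is a linear combination of the functions

$$
\mathbf 1_{\mathcal F}\times(\text{number of closed subgraphs of }G\text{ in a given isomorphism class}).
$$

The rank is at most the number of classes which can arise, and we now constrain these classes.

Every marked node outside $V(F)$ lies on its own edge of $X(F)$, so $j(Q)\le a+h$. Since the edges of $Q$ lie in $F\cup X(F)$, fact (∗) shows that at most $4h/8$ nodes have $\beta_F<L$ and $\beta_Q\ge L+8$. Thus

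$$
j(Q)\le a+h,\qquad j(Q)-j_0(Q)\le a+h/2. \tag{S5}
$$

Next let $v$ be an unmarked node, and $v'$ a non-leaf neighbour of $v$ in $Q$. Applying the definition of a pattern to another edge at $v'$ shows that the component of $Q-v$ containing $v'$ has a marked node. Let $Q^*$ be the union of all paths between marked nodes. If $\beta_Q(v)\ge2$, then $v$ has degree at least $\beta_Q(v)$ in $Q^*$. In a forest, $\sum(\deg-2)_+$ is at most the number of leaves, and the leaves of $Q^*$ are marked. Therefore

$$
\sum_{v\text{ unmarked}}(\beta_Q(v)-2)_+\le j(Q).
$$

Let $r$ be the number of edges of $F$ missing from $Q$. Adding them to $Q$ and using (∗) gives $b(L-2)\le j(Q)+4r$. Hence

$$
|Q|=k+|X(F)|-r\le k+a+2h-b(L-2)/4. \tag{S6}
$$

Delete the isolated unmarked nodes of $Q$, of which there are at most $2k$. By (S5) and (S6), the remaining pattern contributes to $Z$ the amount

$$
x^{|Q|}(\lambda y)^{j(Q)}\lambda^{-(j(Q)-j_0(Q))}\ \ge\ x^{k-b(L-2)/4}(xy)^a\big(x^2y\sqrt\lambda\big)^h .
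$$

The number of classes is thus at most $(2k+1)Z$ divided by the right-hand side. ∎

We now combine the two lemmas. Take $x=s^2\mathrm e^{7\delta}$, with $\delta$ small enough that $x<1$, and put

$$
\theta=x^{(L-2)/12},\qquad \alpha=\frac{q^2}{xy(1-\theta)^2},\qquad \kappa=\frac{64(1+d)^2q^2}{\delta^4x^2y\sqrt\lambda}.
$$

The fourth power of the Schatten 4-norm is at most the rank times the fourth power of the operator norm. Since $\binom{a+b}{a}\le(1-\theta)^{-a}\theta^{-b}$, we obtain

$$
\|K_{kabh}\|_4^4\le(2k+1)\,Z\,\mathrm e^{-\delta k}\alpha^a\theta^b\kappa^h .
$$

The triangle inequality then gives, with an absolute constant $C_0$ and uniformly in $n$,

$$
\|K\|_4\le C_0\,Z^{1/4}\delta^{-5/4}\sum_{\substack{a,b,h\ge0\\ a+h\ge1}}\big(\alpha^a\theta^b\kappa^h\big)^{1/4}. \tag{S7}
$$

**Counting patterns.** Let $\Phi_0(x)$ be the generating function of partitions having fewer than $L+8$ parts of size at least 2. Put

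$$
u=\frac1{1-x},\qquad \omega=y\big(\Phi(x)+\lambda\Phi_0(x)\big),\qquad c=\frac1{1-\lambda y}.
$$

**Lemma 4.** *If positive numbers $A,B,C,D$ satisfy*

$$
A\ge\omega\,\mathrm e^{c(A+D)},\quad B\ge uA\,\mathrm e^{c(A+B+C)},\quad C\ge \mathrm e^{cB}-1,\quad D\ge u\big(\mathrm e^{c(A+B+C)}-1\big), \tag{S8}
$$

*then $Z\le\mathrm e^{cA}$.*

*Proof.* A *star* is an unmarked root with zero or more unmarked leaves. Define four classes of rooted marked trees recursively, by the subtrees hanging from the root.

- $\mathcal A$: a marked root, with any multiset of stars and any multiset from $\mathcal A\cup\mathcal D$.
- $\mathcal B$: an unmarked root, with any number of unmarked leaves and a multiset from $\mathcal A\cup\mathcal B\cup\mathcal C$ containing a member of $\mathcal A$.
- $\mathcal C$: an unmarked root, with a nonempty multiset from $\mathcal B$.
- $\mathcal D$: an unmarked root, with any number of unmarked leaves and a nonempty multiset from $\mathcal A\cup\mathcal B\cup\mathcal C$.

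Root a component of a pattern at a marked node, and classify its subtrees from the leaves upwards. An unmarked non-leaf with an unmarked parent gives a member of $\mathcal B$ if it has a marked child. Otherwise it has no marked neighbour, so each of its children has a marked child, and it gives a member of $\mathcal C$. An unmarked node with a marked parent gives a star or a member of $\mathcal D$. A marked node gives a member of $\mathcal A$. In particular the whole component lies in $\mathcal A$.

Give each edge weight $x$. Give a marked node weight $\lambda y$ if fewer than $L+8$ of its stars have more than one node, and weight $y$ otherwise. These weights are at least those used in $Z$. The stars at a marked node, with their attaching edges, form a partition. So the node and its possible stars have total weight at most $\omega$. The possible sets of leaves at an unmarked node have total weight $u$.

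Every tree in the four classes contains a marked node, and so has weight at most $\lambda y$. Multisets of such trees with weights $w_i$ therefore have total weight $\prod_i(1-w_i)^{-1}\le\exp(c\sum_iw_i)$. Bound the weights of the edges attaching them by 1. Induction on height, using (S8), now shows that the four classes have total weights at most $A,B,C,D$. Since a pattern is a multiset of components, $Z\le\mathrm e^{cA}$. ∎

**Proof of part (i).** Take $\delta=\min(t,1)/7$, $L=3$ and $\lambda=1$, so that $x\le\mathrm e^{-t}<1$. Put

$$
A=2\omega,\qquad B=2uA,\qquad C=2B,\qquad D=2u(A+B+C).
$$

These numbers tend to zero with $y$, and satisfy (S8) once $y$ is small. Fix such a $y$, so that $Z<\infty$.

Now let $q\to0$. Then $\zeta\to\infty$ and $\alpha,\kappa,\gamma\to0$, while $\theta<1$ is fixed. By (S7), $\|K\|_4\to0$ uniformly in $n$. The claim follows from (S4). ∎

**Proof of part (ii).** Since we assume only $m\le qn$, we may take $q=(1-\eta)q_*(t)$. The following asymptotics are for $t\to0$, with $d$ and $\eta$ fixed. Choose

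$$
\delta=t^3,\qquad L=\big\lceil\tfrac12u\log u\big\rceil,\qquad\lambda=u^{30},\qquad y=\frac{1-\eta}{2\mathrm e\,u^2\,\Phi(x)} .
$$

Here $x=\exp(-2t+7t^3)$ and $u\sim1/(2t)$. By (2), $\Phi(x)\sim\Phi(\mathrm e^{-2t})$, and so $y\sim(1-\eta)q_*(t)^2$. Also $x^L\sim u^{-1/2}$. It follows that

$$
\zeta\to\infty,\qquad\lambda y\to0,\qquad\theta\to0,\qquad\alpha\to1-\eta,\qquad\kappa=O(t^{-12}u^{-15})\to0 .
$$

Partitions with at most $L+8$ parts have generating function $\prod_{i\le L+8}(1-x^i)^{-1}$. Allowing any number of further parts of size 1 gives

$$
\Phi_0(x)\le u\,\Phi(x)\prod_{i>L+8}(1-x^i)\le u\,\Phi(x)\exp\big(-ux^{L+9}\big).
$$

Since $ux^{L+9}\sim\sqrt u$, we have $\lambda\Phi_0(x)=o(\Phi(x))$. Therefore $\omega\sim(1-\eta)/(2\mathrm eu^2)$.

Put

$$
A=\frac1{2u^2},\qquad B=\frac{1+\eta/2}{2u},\qquad C=\frac{1+\eta}{2u},\qquad D=1+\eta .
$$

The four right-hand sides in (S8) are then asymptotic to

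$$
\frac{(1-\eta)\mathrm e^{\eta}}{2u^2},\qquad\frac1{2u},\qquad\frac{1+\eta/2}{2u},\qquad1+\frac{3\eta}4 .
$$

Because $(1-\eta)\mathrm e^\eta<1$, all four inequalities hold for small $t$, and Lemma 4 gives $Z\le2$. By (S7), $\|K\|_4^2=O(\delta^{-5/2})=O(t^{-8})$, uniformly in $n$.

Finally, let $\mathcal E_n$ be the events on which a sequence of tests declares ancestry, and suppose that $P_\infty(\mathcal E_n)\to0$. By (S4),

$$
\limsup_{n\to\infty}P_t(\mathcal E_n)\le4\gamma+O\big(t^{-8}\sqrt\gamma\big).
$$

As $\gamma=O(q_*(t))$ is exponentially small in $1/t$, the right-hand side is less than 1 for all sufficiently small $t$. The tests are therefore not consistent. ∎
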